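# A Short Proof of the Regret Bound for Online Forest Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online forest density estimation, a learner predicts each outcome of an arbitrary sequence with a Markov forest, and its log-loss is compared with that of the best Markov forest in hindsight. For $n$ variables with $m$ values each, the main theorem of Koriche (2016) bounds the regret after $T$ rounds by $O(m^2n\ln T+n^2\sqrt T\ln T)$, with an extra logarithmic factor when $T$ is unknown. We give a self-contained proof of about one page. Adding one to every pair count makes each node of a rooted forest predict by Laplace's rule, so that a counting argument replaces the two-sided gamma-function estimates of the original analysis. Forest polytopes and randomized rounding are not needed. The resulting bound, $(m^2n+6n^2\sqrt T)\ln(T+1)$, holds for forests and for trees, without knowledge of $T$, and within the original running time.

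## 1 INTRODUCTION

Markov forests are among the few graphical models whose structure and parameters can both be fitted efficiently. Given a sample, one finds a model of maximum likelihood with a single spanning tree computation (Chow and Liu, 1968). In the *online* problem, the learner must commit to a model before each outcome is revealed, and nothing is assumed about the source of the outcomes. Its *regret* is the expected excess of its total log-loss over that of the best fixed model.

The main theorem of Koriche (2016, Theorem 2) states that, for $m$-ary Markov forests or Markov trees on $n$ variables, there are online algorithms with worst-case regret

$$O\big(m^2n\ln T+n^2\sqrt T\,\ln T\big)\qquad\text{and}\qquad O\big(m^2n\ln T+n^2\sqrt T\,(\ln T)^2\big)$$

for known and unknown horizon $T$, respectively. His proof splits the regret into a parametric part and a structural part. For the parameters, it runs a separate Jeffreys estimator at each node and each pair of nodes. Node estimates occur in denominators, so their regrets are bounded from below as well as from above, through double inequalities for the gamma function. For the structure, it feeds *Follow the Perturbed Leader* (FPL) into a running mixture in the forest polytope, applies swap rounding, and invokes the regret theorem of Kalai and Vempala (2005).

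**Our Results.** We prove both bounds at once, with a learner that plays a member of the reference class in every round. We keep Koriche's split and his use of FPL, and make three simplifications.

1. *Node tables are taken to be the marginals of the pair tables.* We can then root the competing forest and write the prediction as a product of one conditional probability per node. Only upper bounds on local regrets are needed, and these follow from counting the rearrangements of a word.
2. *The perturbed leader is played directly.* This removes the polytope, the mixture and the rounding. What remains is the classical argument of Hannan (1957) and Kalai and Vempala (2005), which we give in full.
3. *The noise in round $t$ is scaled by a bound on the gains of that round.* A single calculation then covers known and unknown horizons, and saves a factor $\ln T$ in the second case.

The regret analysis relies on no external theorem.

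**Paper Structure.** Section 2 fixes the notation and Section 3 describes the algorithm. Section 4 proves the regret bound, and Section 5 discusses earlier work.

## 2 MARKOV FORESTS

Let $m,n\ge2$, and let $E=\binom{[n]}2$ be the edge set of the complete graph on $[n]=\{1,\dots,n\}$. Throughout, $\mathbf S$ denotes either the set $\mathbf F_n$ of forests on $[n]$ or the set $\mathbf T_n$ of spanning trees. Every $F\in\mathbf S$ has at most $n-1$ edges.

For $w\in\mathbb R^E$, write $w(F)=\sum_{e\in F}w_e$. Let $K(w)$ be the maximizer of $w(F)$ over $\mathbf S$ returned by Kruskal's greedy algorithm. This algorithm scans the edges by decreasing weight, with ties broken in a fixed order, and keeps each edge that closes no cycle. When $\mathbf S=\mathbf F_n$, it scans only the edges of positive weight.

A parameter $\theta\in\Theta_{m,n}$ consists of a distribution $\theta_i$ on $[m]$ for each node and a distribution $\theta_{ij}$ on $[m]^2$ for each pair, such that $\theta_{ij}$ has marginals $\theta_i$ and $\theta_j$. We write $\theta_{ji}(v,u)=\theta_{ij}(u,v)$. The model $(F,\theta)$ gives $x\in[m]^n$ the probability

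$$\mathbb P_{F,\theta}(x)=\prod_{i=1}^n\theta_i(x_i)\prod_{\{i,j\}\in F}\frac{\theta_{ij}(x_i,x_j)}{\theta_i(x_i)\,\theta_j(x_j)},\tag{1}$$

read as $0$ if some $\theta_i(x_i)$ vanishes. If we choose a root in each component of $F$, every edge joins a node to its parent, and (1) becomes

$$\mathbb P_{F,\theta}(x)=\prod_{i\text{ a root}}\theta_i(x_i)\prod_{i\text{ with parent }j}\frac{\theta_{ij}(x_i,x_j)}{\theta_j(x_j)}.\tag{2}$$

The classes of Markov forests and Markov trees are $\mathcal F_{m,n}=\mathbf F_n\times\Theta_{m,n}$ and $\mathcal T_{m,n}=\mathbf T_n\times\Theta_{m,n}$.

## 3 ONLINE MARKOV FORESTS

Let $\mathcal M=\mathbf S\times\Theta_{m,n}$. In round $t$ the learner picks $(F^t,\theta^t)\in\mathcal M$, sees $x^t\in[m]^n$, and pays $\ell^t(F^t,\theta^t)$, where $\ell^t(F,\theta)=-\ln\mathbb P_{F,\theta}(x^t)$. Its minimax regret is

$$R_T=\max_{x^1,\dots,x^T}\Big\{\sum_{t=1}^T\mathbb E\,\ell^t(F^t,\theta^t)-\min_{(F,\theta)\in\mathcal M}\sum_{t=1}^T\ell^t(F,\theta)\Big\},$$

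where $\mathbb E$ averages over the learner's random choices.

Let $N_i^t(u)$ count the rounds before $t$ in which $x_i=u$, and let $N_{ij}^t(u,v)$ count those in which $(x_i,x_j)=(u,v)$. Our learner uses the tables

$$\theta^t_{ij}(u,v)=\frac{N^t_{ij}(u,v)+1}{t-1+m^2},\qquad\theta^t_i(u)=\frac{N^t_i(u)+m}{t-1+m^2}.\tag{3}$$

Summing a pair table over either argument gives a node table, so $\theta^t\in\Theta_{m,n}$. The *gain* of the edge $\{i,j\}$ in round $t$ is

$$g^t_{ij}=\ln\frac{\theta^t_{ij}(x^t_i,x^t_j)}{\theta^t_i(x^t_i)\,\theta^t_j(x^t_j)}.$$

Finally, set $\gamma_t=2\ln(t+1)$ and $\eta_t=n\gamma_t\sqrt t$ for $t\ge0$.

> **Algorithm 1.** Start with $G^0=0\in\mathbb R^E$. In round $t=1,2,\dots$:
>
> 1. Draw $r^t$ uniformly from $[0,1]^E$, and let $F^t=K(G^{t-1}+\eta_tr^t)$.
> 2. Play $(F^t,\theta^t)$, with $\theta^t$ given by (3).
> 3. Observe $x^t$, set $G^t=G^{t-1}+g^t$, and update the counts.

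**Theorem 1.** Algorithm 1 takes $O(m^2n^2+n^2\log n)$ operations per round.

*Proof.* The tables have $O(m^2n^2)$ entries. Kruskal's algorithm takes $O(n^2\log n)$ operations, and the other steps take $O(1)$ per edge. □

This is within the bound of Koriche (2016, Theorem 1).

## 4 REGRET ANALYSIS

Fix a sequence $x^1,\dots,x^T$ and a competitor $(F,\theta)\in\mathcal M$ of finite total loss. The tables $\theta^t$ and the gains $g^t$ are then deterministic. By (1), the quantity $\ell^t(H,\theta^t)+g^t(H)$ is the same for all forests $H$. Hence

$$\ell^t(F^t,\theta^t)-\ell^t(F,\theta)=\underbrace{\ell^t(F,\theta^t)-\ell^t(F,\theta)}_{\text{parametric}}\;+\;\underbrace{g^t(F)-g^t(F^t)}_{\text{structural}}.\tag{4}$$

### 4.1 PARAMETRIC REGRET

On an alphabet of $k$ letters, *Laplace's rule* gives probability $(c+1)/(s+k)$ to a letter that has occurred $c$ times among the $s$ letters seen so far. We recall its classical guarantee.

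**Lemma 1.** On any word of length $L\le T$, the log-loss of Laplace's rule exceeds that of any fixed distribution $q$ on the letters by at most $k\ln(T+1)$.

*Proof.* Let $L_1,\dots,L_k$ be the letter counts of the word. The probabilities given by Laplace's rule multiply to

$$\frac{L_1!\cdots L_k!}{k(k+1)\cdots(k+L-1)}=\frac1{AB},\qquad\text{where }A=\binom{L+k-1}{k-1},\quad B=\frac{L!}{L_1!\cdots L_k!}.$$

The word has $B$ rearrangements, all equally likely under independent draws from $q$, so its probability under $q$ is at most $1/B$. The excess loss is therefore at most $\ln A$, and $A=\prod_{h=1}^{k-1}(1+L/h)\le(T+1)^k$. □

**Lemma 2.** $\displaystyle\sum_{t=1}^T\big[\ell^t(F,\theta^t)-\ell^t(F,\theta)\big]\le m^2n\ln(T+1)$.

*Proof.* Root $F$ and expand both losses by (2). We show that each node $i$ contributes at most $m^2\ln(T+1)$.

Suppose that $i$ has parent $j$, and consider the rounds in which $x_j^t$ takes a given value $v$. In these rounds the competitor predicts $x_i^t$ with the fixed distribution $\theta_{ij}(\cdot,v)/\theta_j(v)$, while $\theta^t$ predicts it with

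$$\frac{\theta^t_{ij}(\cdot,v)}{\theta^t_j(v)}=\frac{N^t_{ij}(\cdot,v)+1}{N^t_j(v)+m}.$$

This is Laplace's rule on those rounds, with $k=m$. Apply Lemma 1 and sum over the at most $m$ values $v$ that occur.

If $i$ is a root, then $\theta^t_i(u)\ge(N^t_i(u)+1)/(t-1+m^2)$. The right side is Laplace's rule on the alphabet $[m]$ padded with unused letters to size $k=m^2$. Apply Lemma 1 with $q=\theta_i$. □

### 4.2 STRUCTURAL REGRET

Put $s=t-1$, $a=N_i^t(x_i^t)$, $b=N_j^t(x_j^t)$ and $c=N_{ij}^t(x_i^t,x_j^t)$. By (3),

$$g^t_{ij}=\ln\frac{(1+c)(1+s/m^2)}{(1+a/m)(1+b/m)}.\tag{5}$$

All four factors lie in $[1,t]$, so $|g^t_{ij}|\le\gamma_t$.

**Lemma 3.** $\displaystyle\sum_{t=1}^T\mathbb E\big[g^t(F)-g^t(F^t)\big]\le6n^2\sqrt T\ln(T+1)$.

*Proof.* Draw a single $r$ uniformly from $[0,1]^E$, and let $w^t=G^t+\eta_tr$ and $H^t=K(w^t)$. Thus $H^t$ is a perturbed leader that has already seen round $t$. Since $H^{t-1}$ is optimal for $w^{t-1}$,

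$$w^t(H^t)-w^{t-1}(H^{t-1})\le w^t(H^t)-w^{t-1}(H^t)\le g^t(H^t)+(n-1)(\eta_t-\eta_{t-1}).$$

Sum over $t$, and use $w^0=0$ and $G^T(F)\le w^T(F)\le w^T(H^T)$. This gives

$$\sum_{t=1}^T\big[g^t(F)-g^t(H^t)\big]\le(n-1)\eta_T.\tag{6}$$

Next, $H^t$ and $F^t$ are the values of $K$ at uniform points of two cubes of side $\eta_t$, one of which is the other translated by $g^t$. The fraction of either cube that lies outside the other is at most $\sum_e|g^t_e|/\eta_t\le n^2\gamma_t/(2\eta_t)$. When we subtract the averages of $g^t(K(\cdot))$ over the two cubes, the common part cancels. As $|g^t(K(\cdot))|\le n\gamma_t$, we obtain

$$\mathbb E\,g^t(H^t)-\mathbb E\,g^t(F^t)\le2n\gamma_t\cdot\frac{n^2\gamma_t}{2\eta_t}=\frac{n^2\gamma_t}{\sqrt t}.\tag{7}$$

Take expectations in (6) and add (7) for $t=1,\dots,T$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the total is at most $3n^2\gamma_T\sqrt T$. □

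### 4.3 MAIN RESULT

**Theorem 2.** For each of the classes $\mathcal F_{m,n}$ and $\mathcal T_{m,n}$, and for every $T\ge1$, Algorithm 1 satisfies

$$R_T\le\big(m^2n+6n^2\sqrt T\big)\ln(T+1).$$

*Proof.* Sum (4) over $t$, take expectations, and apply Lemmas 2 and 3. □

The algorithm does not use $T$, so this proves both cases of Koriche's theorem. He also allows mixtures with shared parameters as competitors, in which the edge factors of (1) are raised to powers $p_{ij}$ for a convex combination $p$ of members of $\mathbf S$. The loss of such a competitor is the same convex combination of losses of members of $\mathcal M$, so Theorem 2 covers it too.

### 4.4 AN OPTIONAL REFINEMENT

The proof above uses only the fact that $K$ is a maximizer. Looking inside the greedy algorithm saves a factor $\sqrt n$, and also recovers the explicit constant in Koriche's corollary for binary variables.

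**Proposition 1.** With $\eta_t=\sqrt{nt}\,\ln(t+1)$, Algorithm 1 satisfies $R_T\le\big(m^2n+3(n-1)\sqrt{nT}\big)\ln(T+1)$.

*Proof.* In (5) we have $c\le a\le s$ and $b\le s$. Hence

$$(1+c)(1+s/m^2)\le(1+s)(1+c/m^2)\le t(1+a/m),$$
$$(1+a/m)(1+b/m)\le(1+s/m)^2\le t(1+s/m^2),$$

and so $|g^t_e|\le\ln t$ for every edge $e$.

We may assume that $\mathbf S\ne\mathbf T_2$, as that class has only one structure. Let $\tau_e(w)$ be the maximum, over the paths that join the ends of $e$ and avoid $e$, of the smallest weight on the path. When $\mathbf S=\mathbf F_n$, include $0$ in this maximum. The greedy algorithm keeps $e$ if $w_e>\tau_e(w)$ and omits it if $w_e<\tau_e(w)$.

Take $w=G^{t-1}+\eta_tr$, so that $K(w)$ is distributed as $F^t$ and $K(w+g^t)=H^t$. These two forests can disagree on $e$ only if $w_e$ lies between $\tau_e(w)$ and $\tau_e(w+g^t)-g^t_e$. The two endpoints do not depend on $r_e$, and they differ by at most $2\ln t$. A disagreement on $e$ thus has probability at most $2/\sqrt{nt}$. Summing over the $\binom n2$ edges bounds the left side of (7) by $(n-1)\sqrt{n/t}\,\ln t$. Now conclude as before, using (6) and Lemma 2. □

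For $m=2$, consider the ratio of this bound to $n^2\ln(T/2+1)\sqrt{2T}$. It tends to $0$ as $n\to\infty$, uniformly in $T$. Since $(n-1)n^{-3/2}$ is largest at $n=3$, the ratio is also at most $\sqrt{2/3}+o(1)$ as $T\to\infty$, uniformly in $n$. It therefore exceeds $1$ for only finitely many pairs $(n,T)$, and

$$R_T\le n^2\ln(T/2+1)\sqrt{2T}+O(1)$$

with an absolute constant. This implies Corollary 1 of Koriche (2016).

## 5 DISCUSSION

The closest work is that of Koriche (2016), from which we take the problem, the decomposition (4), and the idea of running FPL on the edge gains. The change of tables also repairs a defect of that algorithm: separate Jeffreys estimates need not satisfy the marginalization constraints. For $m=2$ and $n=3$, after the outcome $(1,1,1)$, the Jeffreys node tables are $(3/4,1/4)$, whereas the pair tables have marginals $(2/3,1/3)$. On a path, expression (1) then has total mass $28/27$. The tables (3) always define a member of $\mathcal M$.

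The ingredients of our proof are classical, and our contribution is to combine them so that nothing more is needed. The pseudo-counts in (3) are those of the uniform likelihood-equivalent Dirichlet prior with equivalent sample size $m^2$ (Buntine, 1991; Heckerman et al., 1995). Meilă and Jaakkola (2006) developed such priors for trees, and Suzuki (2018) studies Bayesian versions of the Chow–Liu algorithm in connection with universal coding. Lemma 1 is the standard analysis of Laplace's rule (see Cesa-Bianchi and Lugosi, 2006, Chapter 9). The two steps of Lemma 3 are the "be the leader" and overlapping-cube arguments of Kalai and Vempala (2005), with growing noise as in Hannan (1957). The threshold argument in Proposition 1 is in the style of the isolation lemma (Mulmuley et al., 1987), and greedy thresholds also appear in the analysis of FPL for matroid semi-bandits by Chen and Honda (2026).

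For independent samples, Bhattacharyya et al. (2024) also combine add-one conditional estimates with online selection of a structure. They estimate the conditionals on a separate sample, and draw trees from exponential weights by means of the matrix-tree theorem. Here the sequence is arbitrary, and each round needs only one greedy computation.

We have not tried to optimize the dependence on $n$. Since Lemma 2 does not involve the rule that selects $F^t$, any online linear optimization algorithm over $\mathbf S$ can be substituted in (4). Component Hedge (Koolen et al., 2010) is one candidate, at the price of a projection step in each round.
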